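# PERFECT CONDITIONAL SIMULATION OF HAWKES PROCESSES: A LOWER BOUND AND AN ALGORITHM

Claude

*Autonomous unpublished manuscript*

## Abstract

A stationary Hawkes process can be simulated without edge effects. We ask whether this can be done in polynomial time conditionally on the events seen in a window, when the earlier events are unobserved. For worst-case data it cannot, unless NP ⊆ BPP. Every bounded subcritical kernel with bounded support has an arbitrarily small perturbation for which simulating the next unit of time is NP-hard, even with total variation error 0.49. Perfect conditional simulation is also NP-hard for a fixed bounded kernel with bounded support. In the other direction, suppose that the kernel is bounded and nonincreasing with a finite moment of some positive order, and that the marks are fertility factors bounded away from zero and infinity. We then give a perfect conditional sampler whose expected cost in real arithmetic is polynomial for every data set, with a degree depending on the model. This covers the heavy-tailed temporal ETAS model with bounded magnitudes.

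*Keywords:* Conditional simulation; edge effect; exponential tilting; Hawkes process; NP-hardness; perfect simulation; prediction

2020 Mathematics Subject Classification: Primary 60G55; Secondary 65C05, 68Q17

## 1. Introduction

Hawkes processes are often simulated in order to predict how an observed sequence of events, such as an earthquake catalogue [15], will continue. We work with their cluster representation [9].

**Definition 1.** Let $\mu>0$, and let $Q$ be the law of a bounded positive mark $Z$ with $\mathrm EZ=1$. Let the *kernel* $h\ge0$ be bounded and zero on $(-\infty,0]$, with $\nu=\int h<1$.

- (a) *Immigrants* arrive on $\mathbb R$ as a Poisson process of rate $\mu$.
- (b) Every event receives an independent mark with law $Q$. A marked event $(s,z)$ has a Poisson process of *offspring* with intensity $zh(t-s)$, independently of other events.
- (c) An immigrant and its descendants form a *cluster*, and $X$ is the union of the clusters.

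The process is *unmarked* if $Z=1$.

Møller and Rasmussen [13], extending Brix and Kendall [2], simulated $X$ on a window without the edge effect caused by ignoring early immigrants (see also [14]). Their method is feasible for light-tailed kernels. Chen [3] and Chen and Wang [4] obtained finite expected running times under exponential moment conditions. Petrillo [16, Section S6.1] handles long delays by sampling each cluster from one distinguished event.

These algorithms are unconditional. Prediction, which is among the motivations in [13], calls for simulation of $X$ after time $T$ *given its events in* $(0,T]$. The unobserved events before time 0 cause an edge effect here too, and their distribution now depends on the data. The closest work uses Markov chain Monte Carlo for missing events [17], [19], or coupling from the past for hidden cluster centres [20]. We know of no earlier polynomial bound for a nonparametric class of Hawkes kernels, and of no hardness result.

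We prove one of each. Theorem 1 gives fixed unmarked processes for which conditional simulation is NP-hard on worst-case data. One of them has a kernel with bounded support, so no tail-lightness condition can make perfect conditional simulation efficient, unless NP ⊆ BPP. Theorem 2 shows that monotonicity can. It gives a polynomial perfect sampler for bounded nonincreasing kernels with a moment of some positive order, when the marks are bounded away from zero. Together the theorems show that tractability can be destroyed by a change in the kernel that is arbitrarily small in both $L^1$ and $L^\infty$.

The lower bound is related to hardness results for belief networks [5] and topic models [18]. In those results the model is part of the input, whereas here only the data vary. The algorithm uses optimized tangent bounds on a likelihood, as in [10], within a rejection sampler, as in [1]. It also uses a supersolution of a cluster integral equation, in the spirit of [13]. The main work is to bound its acceptance probability for all data.

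Section 2 sets up the problem and Section 3 proves the lower bound. Section 4 describes the algorithm for a given tilt, Section 5 constructs the tilt, and Section 6 bounds the running time. Section 7 lists open problems.

## 2. Preliminaries and examples

### 2.1. The conditional distribution

For a set $Y$ of marked events, write $Y(f)=\sum_{(s,z)\in Y}zf(s)$. The clusters $\mathcal C$ form a Poisson process, whose intensity measure we call $\pi$. If $e^{\mathcal C(f)}-1$ is $\pi$-integrable, then

$$\log \mathrm E e^{X(f)}=\int(e^{\mathcal C(f)}-1)\,\pi(d\mathcal C),\tag{1}$$

and reweighting the law of $X$ by $e^{X(f)}$ replaces $\pi$ by $e^{\mathcal C(f)}\pi$. For these facts and the Mecke equation, see [12].

From now on $Y$ denotes the part of $X$ in $(-\infty,0]$. The data are $\mathbf x=\{(t_i,z_i)\}$ with $0<t_1<\dots<t_n\le T$. For $s\le0$ put

$$h_i(s)=h(t_i-s),\qquad H(s)=\int_0^Th(t-s)\,dt,$$

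and let

$$b_i=\mu+\sum_{j<i}z_jh(t_i-t_j),\qquad \Lambda_i=b_i+Y(h_i).$$

Functions are extended by zero outside their stated domains. By the likelihood formula for marked point processes [6, Section 7.3], the law of $Y$ given the data is

$$\mathrm P_{\mathbf x}(dY)=\frac{L(Y)}{\mathrm EL}\,\mathrm P(dY),\qquad L(Y)=e^{-Y(H)}\prod_{i=1}^n\Lambda_i.\tag{2}$$

Here $0<\mathrm EL<\infty$, since the cluster size has all moments. The *forecast* is the law obtained by drawing $Y$ from (2) and running the process beyond $T$ with history $Y\cup\mathbf x$. The *naive forecast* uses the history $\mathbf x$ alone.

### 2.2. Cost and a basic assumption

We call a simulation task *NP-hard* if every problem in NP can be decided in randomized polynomial time, with bounded error, by calling a sampler for the task on rational data with $n+T$ polynomially bounded. A polynomial-time sampler then implies NP ⊆ BPP.

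For the upper bound we charge one unit for each real arithmetic operation, comparison, exponential, logarithm, or uniform variate. We also charge one unit for evaluating $h$, its primitive, $M(x)=\mathrm Ee^{xZ}$ or $M'(x)$, and for a draw from $Q$ or $h/\nu$. Sections 4–6 use the following assumption.

**(A)** The kernel is nonincreasing on $(0,\infty)$, $\nu>0$, and $\int t^\kappa h(t)\,dt<\infty$ for some $\kappa\in(0,1]$. All marks, including the observed ones, lie in an interval $[z_-,z_+]\subset(0,\infty)$.

### 2.3. Examples

**Example 1.** (*Unmarked processes.*) The kernels $\nu\beta e^{-\beta t}$ and $\nu\mathbf 1(0<t\le1)$ satisfy (A). The second may also serve as $h_0$ in Theorem 1(a).

**Example 2.** (*ETAS model* [15].) Let $h(t)$ be proportional to $(c+t)^{-p}$ with $c>0$ and $p>1$, and let $Z$ be an exponential function of a bounded magnitude. Then (A) holds. For $p\le2$ the mean cluster length is infinite, and the algorithm of [13] does not apply even without conditioning.

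## 3. A lower bound

**Theorem 1.** *Let $\mu,\varepsilon>0$, and let $h_0$ be a bounded kernel with bounded support and $\int h_0<1$. For each of the following statements there is a function $g$, with $0\le g\le\varepsilon$ and $\int g\le\varepsilon$, such that $h=h_0+g$ is subcritical and the statement holds for the unmarked process.*

*(a) Simulating the forecast on $(T,T+1]$ within any fixed total variation distance less than $1/2$ is NP-hard, even when all the $t_i$ are integers. It is also NP-hard to decide whether the distance between this forecast and the naive one is below $0.01$ or above $0.99$.*

*(b) Provided that $h_0$ vanishes near $0$: the kernel $h$ has bounded support, and perfect simulation of the forecast on $(T,T+1]$ is NP-hard, even for bounded $T$.*

We shall arrange that the hidden events which best explain the data form a large independent set in a graph. Notation introduced in this section is local to it, and constants $C$ depend only on $\mu$, $h_0$, and $\varepsilon$.

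### 3.1. Two lemmas

Call $v$ a *level* if $v=2^{20^k}$ with $k\ge k_0$, where $k_0$ is a sufficiently large constant. A *graph of level $v$* has vertices $1,\dots,v^3$, divided in a fixed way into $v^2$ groups of size $v$, with no edges between groups. Its independence number $\alpha$ is at least $v^2$.

**Lemma 1.** *For graphs of level $v$, it is NP-hard to distinguish $\alpha\ge v^{2.51}$ from $\alpha\le v^{2.49}$.*

*Proof.* For graphs on $p$ vertices, it is NP-hard to distinguish independence number at least $p^{3/4}$ from at most $p^{1/4}$ [8], [21]. For large $p$, take a level $v$ with $p\le v\le p^{20}$. Replace each vertex by $\lfloor(v/p)^{1/2}\rfloor$ nonadjacent twins, and add vertices adjacent to all others until there are $v$ vertices. The independence number is now at least $\frac12v^{1/2}p^{1/4}$ or at most $v^{1/2}p^{-1/4}$. Take $v^2$ disjoint copies. ∎

**Lemma 2.** *Let $X$ be unmarked, with $h\le A$ and $\nu\le\nu_0<1$. There are $\eta,C'>0$, depending only on $\mu,A,\nu_0$, such that every $\phi\ge0$ with $\int_{\{\phi>\eta\}}(e^\phi-1)\le\eta$ satisfies*

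$$\log\mathrm Ee^{X(\phi)}\le C'\int(e^\phi-1).$$

*Proof.* Let $1+y_k(s)$ be the expectation of $e^{\mathcal C(\phi)}$ for a cluster started at $s$ and restricted to its first $k$ generations. Then $y_0=0$ and

$$y_{k+1}=e^{\phi+\zeta_k}-1,\qquad \zeta_k(s)=\int h(t-s)y_k(t)\,dt.$$

Fix $\beta>0$ with $\nu_0e^\beta<1$. If $\zeta_k\le\beta$, then $y_{k+1}\le e^\beta(e^\phi-1+\zeta_k)$, and hence

$$\zeta_{k+1}\le e^\beta(e^\eta-1+A\eta+\nu_0\beta)\le\beta$$

for small $\eta$. By induction, $\int y_{k+1}\le e^\beta\int(e^\phi-1)+\nu_0e^\beta\int y_k$ for all $k$. Finally, $\log \mathrm Ee^{X(\phi)}=\mu\lim_k\int y_k$. ∎

### 3.2. The kernel and the data

Take $\eta$ from Lemma 2 with $A=\|h_0\|_\infty+1$ and $\nu_0=(1+\int h_0)/2$. Fix $a>0$ with $6a\le\eta$ and $a\mu\le\min(\varepsilon,1)$. Put $c_1=\log(1+a)$ and $c_2=2c_1-\log(1+2a)>0$. By concavity,

$$\log(1+ad)\le c_1d-c_2(d-1)^+,\qquad d=0,1,2,\dots.\tag{3}$$

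For a level $v$, define

$$m=(\log_2v)^2,\qquad\Gamma=c_2m,\qquad w=\exp(-c_1m(v-1)+\Gamma/2).$$

For each pair $\{i,j\}$ of vertices in the same group, create $3m$ *labels*: $m$ owned by both $i$ and $j$, $m$ owned by $i$ alone, and $m$ owned by $j$ alone. Number all labels $1,\dots,q-1$, so that $q\le v^5$.

For $l\le q$ put $p_l=2q^2l+l^2\le3v^{15}$. A sum $p_l+p_k$ determines $l+k$ and $l^2+k^2$, and hence $\{l,k\}$. Thus the differences $p_l-p_k$, $l\ne k$, are all distinct.

Let $r\ge2$ be an integer with $h_0=0$ on $[r-1,\infty)$. The two parts of the theorem use the following parameters.

| | $P$ | $S$ | $\sigma$ |
|---|---|---|---|
| (a) | $v^{17}$ | $v$ | $v^{-5/2}$ |
| (b) | $r-2/v$ | $v^{-17}$ | $v^{-18}$ |

Set $x_l=P+Sp_l$ and $T=x_q$. The intervals

$$J_i=[-\sigma i/v^3,\,-\sigma i/v^3+w),\qquad i\le v^3,$$

are disjoint and lie in $[-\sigma,0)$. Let $J$ be their union.

Let $g_v$ equal $a\mu$ on $(T,T+2\sigma]$ and on every interval $x_l-J_i$ such that $i$ owns $l$, and let it vanish elsewhere. Put $g=\sum_vg_v$. The supports of $h_0$ and of the successive $g_v$ are disjoint and ordered from left to right. Since $w$ is smaller than any power of $1/v$,

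$$\int_P^\infty h\le4a\mu\sigma\tag{4}$$

at every level. In particular, $\int g\le\varepsilon$ and $\nu\le\nu_0$ when $k_0$ is large.

Given a graph of level $v$, choose labels as follows. For each edge $\{i,j\}$, take its $m$ jointly owned labels. For each non-edge within a group, take its $2m$ singly owned labels. The data $\mathbf x$ are the corresponding times $x_l$, observed on $(0,T]$. Every vertex owns exactly $m(v-1)$ observed events, and $n\sigma\le v^4m\sigma\le v^2$.

**Lemma 3.** *(i) The kernel vanishes at the lag from any observed event to a later observed event, or to a time in $(T,T+\sigma]$.*

*(ii) If $s\in J_i$ and $l<q$, then $h(x_l-s)$ is $a\mu$ if $i$ owns $l$, and $0$ otherwise.*

*(iii) If $s\le0$ and $s\notin J$, then $h(x_l-s)\ne0$ for at most two labels $l$.*

*Proof.* The lags in (i) lie in $[S,Sp_q+\sigma]$. In case (a), this interval is to the left of $P$ and to the right of the supports of $h_0$ and all earlier levels. In case (b), it is contained in $(0,1/v)$, where $h=0$. Part (ii) is immediate.

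In (iii), only level $v$ and later levels matter. Suppose that $g_v$ is nonzero at $x_l-s$ and at $x_k-s$, with $l\ne k$. These points lie in $(x_{l'},x_{l'}+2\sigma]$ and $(x_{k'},x_{k'}+2\sigma]$ for some $l',k'$. As $2\sigma\le S$, we get $p_l-p_k=p_{l'}-p_{k'}$. Therefore $l'=l$, which forces $s\in J$. So level $v$ accounts for at most one label.

The later levels together also account for at most one, since distinct $x_l$ are between $S$ and $T$ apart. Indeed, in case (a) their support is covered by intervals shorter than $S$ and more than $T$ apart. In case (b) it lies in a single interval of length $2v^{-20}<S$. ∎

### 3.3. The hidden events

Let $K$ be the number of events of $Y$ in $J$, and put

$$\psi(s)=\frac1{\mu\sigma}\int_T^{T+1}h(t-s)\,dt,\qquad s\le0.$$

By (4), $\psi\le4a$ and $\int\psi\le4a$.

**Proposition 1.** *We have $\mathrm E_{\mathbf x}|K-\alpha|\le C\alpha/\log v$ and $\mathrm E_{\mathbf x}Y(\psi)\le C\alpha\log v$.*

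*Proof.* Let $\mathrm P^0$ be the law of $Y$ reweighted by $e^{-Y(H)}$. It is obtained by keeping each cluster with probability $e^{-\mathcal C(H)}$. Thus it is stochastically smaller than $\mathrm P$. It also contains a Poisson process of rate $\mu e^{-2}$, formed by childless immigrants. By Lemma 3(i), $\mathrm P_{\mathbf x}$ is $\mathrm P^0$ reweighted by the increasing function

$$W=\prod_{i=1}^n(1+Y(h_i)/\mu).$$

Requiring an event in $J_i$ for each $i$ in a maximum independent set gives

$$\mathrm E^0W\ge(\mu w/8)^\alpha e^{c_1m(v-1)\alpha}=(\mu/8)^\alpha e^{\Gamma\alpha/2}.\tag{5}$$

For an upper bound, let $k_i$ count the events in $J_i$, and let $U=\{i:k_i>0\}$. For an observed label $l$, let $d_l$ be the sum of $k_i$ over its owners. Then $\sum d_l=m(v-1)K$. The number $e(U)$ of edges inside $U$ is at least $|U|-\alpha$, so

$$\sum(d_l-1)^+=m\big[(v-1)(K-|U|)+e(U)\big]\ge m(K-\alpha)^+.$$

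Put $\phi_1=\mathbf 1_{J^c}\sum_ih_i/\mu$. By Lemma 3(iii) and (4), $\phi_1\le2a$ and $\int\phi_1\le4an\sigma$. Using (3) and $1+x+y\le(1+x)e^y$ for $x,y\geq0$, we obtain

$$W\le w^{-K}\exp\big(\tfrac12\Gamma(\alpha-|K-\alpha|)+Y(\phi_1)\big).$$

Now let $\phi=\phi_1+\psi+\mathbf 1_J\log(v^{-4}w^{-1})$. Since $\Gamma\ge16\log v$, we have $v^{4K}\le v^{4\alpha}e^{\Gamma|K-\alpha|/4}$, and hence

$$W\exp\big(\tfrac14\Gamma|K-\alpha|+Y(\psi)\big)\le v^{4\alpha}e^{\Gamma\alpha/2}e^{Y(\phi)}.$$

Outside $J$ we have $\phi\le6a\le\eta$, while $\int_Je^\phi\le e^{4a}/v\le\eta$. Lemma 2 gives $\mathrm E^0e^{Y(\phi)}\le e^{C(1+n\sigma)}\le e^{C\alpha}$. Dividing by (5),

$$\mathrm E_{\mathbf x}\exp\big(\tfrac14\Gamma|K-\alpha|+Y(\psi)\big)\le e^{C\alpha\log v}.$$

Jensen's inequality completes the proof. ∎

*Proof of Theorem 1.* Let $p_*$ be the forecast probability of an event in $(T,T+\sigma]$. Given $Y$, the number of its direct offspring in this interval is Poisson, with mean between $a\mu\sigma K$ and $\mu\sigma Y(\psi)$. The observed events have no offspring there, and the immigrants have mean number $\mu\sigma$. Proposition 1 therefore yields

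$$\Big(1-\frac C{\log v}\Big)\big(1-e^{-a\mu\sigma\alpha/2}\big)\le p_*\le C\sigma\alpha\log v.\tag{6}$$

In case (a), $p_*\to1$ under the first alternative of Lemma 1, and $p_*\to0$ under the second. A majority vote over repeated calls to the sampler distinguishes them.

The naive forecast gives the same event probability at most $\mu\sigma$, so its distance from the forecast tends to 1 under the first alternative. The two forecasts can be coupled to agree unless $Y$ has direct offspring in $(T,T+1]$. Their distance is thus at most $\mu\sigma\mathrm E_{\mathbf x}Y(\psi)$, which tends to 0 under the second alternative.

In case (b), make $\sigma^{-1}v^{-5/2}$ independent calls. By (6), the probability that some call has an event in $(T,T+\sigma]$ tends to 1 under the first alternative and to 0 under the second. ∎

**Remark 1.** The theorem does not exploit the choice of a version of the conditional law on a null set. Near the data used above, all $b_i$ equal $\mu$. Continuity of translations in $L^1$ then makes (2) continuous in total variation there.

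## 4. Perfect conditional simulation

**Theorem 2.** *Under (A), there are a constant $C=C(\mu,h,Q,z_-,z_+)$ and an algorithm with the following property. For all data $\mathbf x$ on $(0,T]$ and all $\tau>0$, it returns an exact sample of $X$ on $(-\tau,T+\tau]$ given $\mathbf x$, at expected cost at most $(n+T+\tau+2)^C$.*

The proof is completed in Section 6. Let $h_*=h(0+)$, and note that $M(x)\ge e^x$ and $z_-M\le M'\le z_+M$. Fix $\eta>0$ such that

$$\rho:=\nu M'(\eta)<1,\qquad\text{and hence}\qquad\eta_0:=\eta-\nu(M(\eta)-1)>0.$$

Let $R\ge\tau$. A *tilt* consists of a vector $\theta\in(0,\infty)^n$ and a step function $u$ on $(-R,0]$. Define $f_\theta=\sum_i\theta_ih_i$ and

$$\Phi(s)=f_\theta(s)-H(s)+\int_{-R}^0h(t-s)\big(M(u(t))-1\big)\,dt,\qquad s\le0,$$

$$B(\theta,u)=\mu\int_{-R}^0(M(u)-1)+\sum_i(\theta_ib_i-1-\log\theta_i).$$

The tilt is *admissible* if

$$d:=u-\Phi\ge0\ \text{ on }(-R,0],\qquad \phi:=\Phi+(e-1)f_\theta\le\eta_0\ \text{ on }(-\infty,-R].$$

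Write $Y_0$ and $Y_1$ for the parts of $Y$ in $(-\infty,-R]$ and $(-R,0]$.

**Algorithm 1.** Let an admissible tilt be given.

1. Let $Y_0$ have its stationary law reweighted by $e^{Y_0(\phi)}$. Using Lemma 4, simulate a point process which, given $Y_0$, is Poisson with intensity measure $Y_0(h(t-\cdot))\,\varpi(dt)$, where
$$\varpi(dt)=\mathbf 1_{(-R,0]}(t)M(u(t))\,dt+\sum_ie\theta_i\delta_{t_i}(dt)+\mathbf 1_{(T,T+\tau]}(t)\,dt.$$
Let $\xi_i$ be its number of points at $t_i$.
2. Grow $Y_1$ from the points of step 1 in $(-R,0]$ and from immigrants with intensity $\mu M(u(t))$. An event at $s$ has mark law $e^{u(s)z}Q(dz)/M(u(s))$, and $(s,z)$ has offspring in $(-R,0]$ with intensity $zh(t-s)M(u(t))$. Each time an event $(s,z)$ is added to $Y_1$, restart from step 1 with probability $1-e^{-zd(s)}$.
3. Put $v_i=\theta_i(b_i+Y_1(h_i))$. Let $q_i$ be $v_ie^{1-v_i}$, $e^{-v_i}$, or $0$ according as $\xi_i=0$, $\xi_i=1$, or $\xi_i\ge2$. Accept with probability $\prod_iq_i$, and otherwise restart from step 1.
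4. In $(T,T+\tau]$, take the points from step 1, new immigrants, and offspring of $Y_1\cup\mathbf x$. Generate their marks and descendants as in Definition 1. Return these events together with $Y_1\cup\mathbf x$.

**Proposition 2.** *The output has the law of $X$ on $(-R,T+\tau]$ given $\mathbf x$. Each trial is accepted with probability*

$$e^{-B(\theta,u)}\,\mathrm EL\,/\,\mathrm Ee^{Y_0(\phi)}.\tag{7}$$

*Proof.* Imagine that step 2 is completed before any restart. It multiplies the conditional intensity $\lambda(t)=\mu+Y(h(t-\cdot))$, taken with respect to $dt\,Q(dz)$, by $e^{u(t)z}$. Its log likelihood ratio is therefore $Y_1(u)-\int_{-R}^0(M(u)-1)\lambda$. Including the reweighting of $Y_0$, the proposed $Y$ has density

$$\frac1{\mathrm Ee^{Y_0(\phi)}}\exp\Big(Y_1(d+f_\theta)+eY_0(f_\theta)-Y(H)-\mu\int_{-R}^0(M(u)-1)\Big)$$

with respect to $\mathrm P$. Given $Y$, step 2 is survived with probability $e^{-Y_1(d)}$. Also $0\le q_i\le1$, and averaging over $\xi_i$ gives

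$$\mathrm E[q_i\mid Y]=\theta_i\Lambda_i\exp\big(1-\theta_ib_i-\theta_iY_1(h_i)-e\theta_iY_0(h_i)\big).$$

The product of all these factors is $e^{-B(\theta,u)}L(Y)/\mathrm Ee^{Y_0(\phi)}$. This proves (7), and shows that the accepted $Y$ has law (2). Given $Y$, the points of step 1 after time $T$ are independent of acceptance, so step 4 is correct. ∎

The set $Y_0$ is infinite, but only finitely many of its clusters are needed. We find them by the distinguished-event method of [16], which rests on backward trees as in [11].

**Lemma 4.** *Step 1 can be performed at expected cost polynomial in $n$, the total mass $|\varpi|$, and the number of steps of $u$.*

*Proof.* Consider the stationary Hawkes process with immigrant rate $\mu M(\eta)$, fertility $zM(\eta)h$, and mark law $Q_\eta(dz)=e^{\eta z}Q(dz)/M(\eta)$. Its branching ratio is $\rho$. Each event contributes the factor $e^{\eta z-z\nu(M(\eta)-1)}$ to the density of its cluster measure $\pi_\eta$ with respect to $\pi$. Thus $\pi_\eta=e^{\eta_0\mathcal C(1)}\pi$.

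Give each of its events at $s<-R$ a Poisson number of *tickets*, with mean $z_+|\varpi|h(-R-s)$. The expected total number of tickets is $O(|\varpi|)$.

By the Mecke equation, a cluster seen from a distinguished ticket has the following law. The holder has mark law $Q_\eta$, and has $k$ ancestors with probability $(1-\rho)\rho^k$. The gaps along this line are independent with density $h/\nu$, and the ancestors have size-biased $Q_\eta$ marks. Each event on the line has an additional ordinary family of descendants, and further tickets are assigned as before. The expected size of this cluster is a constant.

Generate holders as a Poisson process with intensity $\mu M(\eta)(1-\rho)^{-1}z_+|\varpi|h(-R-s)$, and attach such clusters. Keep each cluster with probability the reciprocal of its number of tickets. This produces exactly the Poisson process of clusters with at least one ticket.

Next, keep each cluster with probability $e^{\mathcal C(\phi)-\eta_0\mathcal C(1)}\le1$. This changes $\pi_\eta$ into $e^{\mathcal C(\phi)}\pi$, as required for $Y_0$. Finally, for each ticket of an event $(s,z)$, draw $t$ from $\varpi/|\varpi|$ and retain it with probability $zh(t-s)/(z_+h(-R-s))$. This ratio is at most 1 by monotonicity. ∎

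## 5. The choice of tilt

Put $N=n+T+\tau+N_0$, where $N_0$ is a sufficiently large constant. Fix $\delta\in(0,1]$ with $h(2\delta)>0$, and let $R$ be the smallest multiple of $\delta$ exceeding $N^{3/\kappa}$. We use a mesh $\Delta$ such that $\delta/\Delta$ is an integer. Constants $C$ depend only on the model, and in particular not on $\Delta$ or the data.

### 5.1. A convex problem

Let $s_k=-k\Delta$ for $0\le k<R/\Delta$. A vector $(g_k)$ is identified with the step function equal to $g_k$ on $(s_k-\Delta,s_k]$. Define

$$\langle f,g\rangle=\Delta\sum_kf(s_k)g(s_k),\qquad(\mathcal Hg)_k=\Delta\sum_{j<k}h(s_j-s_k)g_j,$$

and let $\mathcal H^*$ be the adjoint of $\mathcal H$. Monotonicity of $h$ gives $\mathcal H1\le\nu$ and $\mathcal H^*1\le\nu$. By telescoping, it also gives

$$\Big|\int h(t-s)g(t)\,dt-(\mathcal Hg)(s)\Big|\le3h_*\Delta\|g\|_\infty,\qquad s\in(-R,0],\tag{8}$$

and the corresponding bound for $\mathcal H^*$.

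On the grid, define $u^\theta$ by the explicit recursion

$$u^\theta=f_\theta-H+\mathcal H(M(u^\theta)-1).\tag{9}$$

By induction, each $u^\theta_k$ is smooth, convex, and nondecreasing in $\theta$, and $u^\theta\ge-2$. Hence $B_\Delta(\theta)=B(\theta,u^\theta)$ has a unique minimizer in $(0,\infty)^n$.

*From now on, $\theta$ is this minimizer and $u=u^\theta$.* Define $y=(M(u)-1)^+$, and define $m,\ell,w$ by the triangular systems

$$m=M'(u)\ell,\qquad\ell=\mu+\mathcal H^*m,\qquad w=f_\theta+\mathcal H(M'(u)w).$$

**Lemma 5.** *We have*

$$1/\theta_i=b_i+\langle m,h_i\rangle,\tag{10}$$

$$\langle m,u+H\rangle-\langle M(u)-1,\ell\rangle=\sum_i(1-\theta_ib_i)-\mu\langle M(u)-1,1\rangle,\tag{11}$$

$$u^+\le w\le CN,\qquad\langle y,1\rangle\le n/\mu,\qquad\langle m,1\rangle\le CR.\tag{12}$$

*Proof.* Differentiating (9) gives $\partial_iu=h_i+\mathcal H(M'(u)\partial_iu)$. Pairing with $m$ yields $\mu\langle M'(u),\partial_iu\rangle=\langle m,h_i\rangle$, so (10) is the condition $\partial_iB_\Delta=0$. Pairing (9) itself with $m$ gives (11).

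Since $w=\sum_i\theta_i\partial_iu$, we have $\mu\langle M'(u),w\rangle=\sum_i(1-\theta_ib_i)\le n$. As $\theta_i\le1/\mu$, the equation for $w$ gives $w\le2h_*n/\mu$. The solution $u^0$ of (9) at parameter zero is nonpositive, and convexity gives $u\le u^0+w\le w$. Thus $y\le M'(u)u^+\le M'(u)w$, which proves the bound on $y$.

Finally, let $I(x)=xM'(x)-M(x)+1=\int_0^xtM''(t)\,dt$. Then $M'(x)\le M'(\eta)+I(x)/\eta$ for all $x$, and (11) gives $\langle I(u),\ell\rangle\le n+\mu R$. Therefore

$$\langle m,1\rangle\le M'(\eta)\big(\mu R+\nu\langle m,1\rangle\big)+(n+\mu R)/\eta.$$

The last bound in (12) follows because $\rho<1$. ∎

### 5.2. Consequences of monotonicity

An observed event excites later events at least as much as a hidden event with the same mark. This limits how strongly the data can act on the past.

**Lemma 6.** *We have $f_\theta(0)\le\sum_ih(t_i)/b_i\le C\log N$. For $r\ge1$,*

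$$f_\theta(-r)\le C(r^{-1}\log N+r^{-\kappa/2}).$$

*Proof.* By (10), $\theta_i\le1/b_i$. The first assertion follows from $b_i\ge\mu+z_-(i-1)h(t_i)\ge i\,h(t_i)/C$.

For the second, take an interval $I$ of length $r$, where $h(r)>0$, and divide it into pieces of length at most $\delta$. Suppose that $t_i$ is the $j$th observed event in its piece, and that the earlier pieces of $I$ contain $k$ observed events. Then $b_i\ge(j+h(r)k)/C$.

If $j>k$, then $1/b_i\le C/(j+k)$. The ranks $j+k$ are distinct, so these terms sum to at most $C\log N$. In each piece, the terms with $j\le k$ sum to at most $C\log(1+1/h(r))$. Since (A) implies $h(r)\le Cr^{-1-\kappa}$,

$$h(r)\sum_{t_i\in I}\frac1{b_i}\le Ch(r)\big[\log N+r\log(1+1/h(r))\big]\le C(r^{-1}\log N+r^{-\kappa/2}).$$

The outer inequality is trivial if $h(r)=0$. Apply it with $2^jr$ in place of $r$ to the events with $t_i+r\in[2^jr,2^{j+1}r)$, and sum over $j\ge0$. ∎

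The tilted process may be supercritical just before time 0. The next lemma shows that this lasts only for a logarithmic time.

**Lemma 7.** *There is a multiple $D\le C\log N$ of $\delta$ such that $u\le\eta$ on $(-R,-D]$. Moreover,*

$$\int_{-D}^0M(u)\le C\log N,\qquad\max u\le C\log N,\qquad\langle|s|^\kappa,y\rangle\le CN^2.$$

*Proof.* Let $V_j$ be the integral of $M(u)$ over the block $(-(j+1)\delta,-j\delta]$. By (9) and $M(x)\ge e^x$,

$$V_{j+1}\ge\delta\exp(h(2\delta)V_j-2).$$

Hence, once $V_j$ exceeds a certain constant $C_1\geq1$, it at least doubles at every subsequent block. But $V_j\le\delta+n/\mu$ by (12). Thus $V_j\le C_1$ for all blocks meeting $[-R/2,0]$.

It follows that $\mathcal HM(u)\le C$ at the grid points of $[-R/2,0]$, so $u\le C\log N$ there by Lemma 6. At these points, lags greater than $A$ contribute at most $2C_1\sum_{j\ge0}h(A+j\delta)$ to $\mathcal HM(u)$. Choose a constant $A$ that makes this at most $\eta_0/4$. By Lemma 6, choose $D_0\le C\log N$ with $f_\theta(-D_0)\le\eta_0/4$.

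Put $\eta_1=\eta-\eta_0/2=\nu(M(\eta)-1)+\eta_0/2$. For $-R/2\le s_k\le-D_0$, equation (9) gives

$$u_k-\eta_1\le\Delta\sum_{0<s_j-s_k\le A}h(s_j-s_k)\big(M(u_j)-M(\eta)\big)^+.$$

With $\varrho=(1+z_-\eta_0/2)^{-1}<1$, we have

$$(M(x)-M(\eta))^+\le M'(x)\min\{(x-\eta)^+,1/z_-\}\le\varrho M'(x)(x-\eta_1)^+.$$

Compare these inequalities with the equation for $w$. Starting from $u^+\le w$, induction on $j$ gives

$$(u-\eta_1)^+\le\varrho^jw\quad\text{at the grid points of }[-R/2,-D_0-jA].$$

Since $w\le CN$, a value of $j$ of order $\log N$ gives $u\le\eta$ at the grid points of $[-R/2,-D]$, with $D\le C\log N$. For $s_k<-R/2$, induction on $k$ and (12) give

$$u_k\le\eta_0/4+\nu(M(\eta)-1)+h(R/2-D)\,n/\mu\le\eta.$$

Together with the bound on $V_j$, this proves everything but the last assertion.

For that, note that $y\le M'(\eta)(f_\theta+\mathcal Hy)$ at the grid points $s\le-D$. Subadditivity of $|s|^\kappa$ and (A) give $\mathcal H^*|s|^\kappa\le\nu|s|^\kappa+C$ and $\langle|s|^\kappa,f_\theta\rangle\le Cn$. Hence

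$$\langle|s|^\kappa,y\rangle\le D^\kappa n/\mu+Cn+\rho\langle|s|^\kappa,y\rangle,$$

and the bound follows. ∎

By Lemmas 5 and 7, the quantities $M(u)$, $\ell$, $m$, and $1/\theta_i$ are at most $N^C$, uniformly in $\Delta$. We now take $\Delta$ of order $N^{-c}$, with $c$ a sufficiently large constant. Each discretization error below is at most $N^C\Delta$, and can therefore be made smaller than any required power of $1/N$.

### 5.3. An admissible tilt

**Proposition 3.** *Let $\epsilon=1/(NR)$. At cost $N^C$ one can compute an admissible tilt $(\tilde\theta,\tilde u)$, with $\tilde\theta\le\theta$ and $|\tilde u|\le C\log N$, for which*

$$d\ge\epsilon\eta_0/2,\qquad B(\tilde\theta,\tilde u)\le B_\Delta(\theta)+C,\qquad\mathrm Ee^{Y_0(\phi)}\le C.$$

*Proof.* The value and gradient of $B_\Delta$ are computed from (9) at cost $N^C$. For $0<\zeta\le1/2$, monotonicity of (9) in the parameter shows that $B_\Delta\le B_\Delta(\theta)+2n\zeta$ on the box $\prod_i[(1-\zeta)\theta_i,\theta_i]$. This box has volume at least $(\zeta N^{-C})^n$.

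Apply the ellipsoid method [7] on $(0,1/\mu]^n$, or bisection if $n=1$. Each step multiplies the volume by at most $e^{-1/(2n+2)}$, and discards no feasible point whose value is below the best value found. After $O(n^2\log(N/\zeta))$ steps, it has therefore found a value within $2n\zeta$ of the minimum.

On this cube the Hessian of $B_\Delta$ is at least $\mu^2$ times the identity. Taking $\zeta$ to be a suitable power of $1/N$, we thus find each $\theta_i$ with relative error at most $\epsilon/3$. Multiplying by $1-\epsilon/2$ gives $\hat\theta$ with $(1-\epsilon)\theta\le\hat\theta\le\theta$. Then $\hat u=u^{\hat\theta}\le u$. Set

$$\tilde\theta=(1-\epsilon)\hat\theta,\qquad\tilde u=(1-\epsilon)\hat u+\epsilon\eta.$$

By convexity of $M$, on the grid,

$$\tilde u\ge f_{\tilde\theta}-H+\mathcal H(M(\tilde u)-1)+\epsilon\eta_0.$$

The function $f_{\tilde\theta}$ is nondecreasing and $H$ is $h_*$-Lipschitz on $(-\infty,0]$, so (8) gives $d\ge\epsilon\eta_0/2$. Convexity also gives $M(\tilde u)\le M(u)+C\epsilon$. Hence $B(\tilde\theta,\tilde u)\le B_\Delta(\theta)+C\epsilon(R+n)$.

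For $s\le-R$, we have

$$\phi^+(s)\le ef_\theta(s)+\int_{-R}^0h(t-s)(y(t)+C\epsilon)\,dt.$$

By Lemma 7, the integral of $y+C\epsilon$ over $(-R,-R/2]$ is at most $CN^2R^{-\kappa}+C\epsilon R\le C/N$. Its integral over $(-R/2,0]$ is at most $CN$, as is $\sum_i\theta_i$. Both $h(R/2)$ and $\int_{R/2}^\infty h$ are at most $CN^{-3}$. Consequently, $\sup\phi^+$ and $\int\phi^+$ are at most $C/N$.

In particular, the tilt is admissible. Finally, by (1),

$$\log\mathrm Ee^{Y_0(\phi)}\le\int\mathcal C(\phi^+)\,\pi_\eta(d\mathcal C)\le C\int\phi^+\le C.\qquad∎$$

## 6. The running time

It remains to bound $\mathrm EL$ from below in (7). We first quantify the loss in Jensen's inequality for a logarithm.

**Lemma 8.** *Let $\Lambda$ be a constant $b>0$ plus a nonnegative compound Poisson variable of finite variance. Put $\bar\Lambda=\mathrm E\Lambda$ and $\omega=\operatorname{var}(\Lambda)/\bar\Lambda$. Then*

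$$\mathrm E\log(\bar\Lambda/\Lambda)\le\min\{\omega/b,\ (1+\omega/b)^3\omega/\bar\Lambda\}.$$

*Proof.* The left-hand side is at most $\bar\Lambda\mathrm E\Lambda^{-1}-1$. Let $\Pi$ be the Lévy measure. For $k=1,2$, the Mecke equation gives

$$\mathrm E\Lambda^{1-k}=b\,\mathrm E\Lambda^{-k}+\int x\,\mathrm E(\Lambda+x)^{-k}\,\Pi(dx)\ge\bar\Lambda(1+\omega/b)^{-k}\,\mathrm E\Lambda^{-k}.$$

The inequality uses $\Lambda+x\le\Lambda(1+x/b)$ and Jensen's inequality for the probability measure $(b\delta_0+x\Pi(dx))/\bar\Lambda$, whose mean is $\omega$.

The case $k=1$ gives the first bound. The two cases together give $\bar\Lambda^2\mathrm E\Lambda^{-2}\le(1+\omega/b)^3$. The second bound now follows from

$$\bar\Lambda\mathrm E\Lambda^{-1}-1=\int x\,\mathrm E\big[\Lambda^{-1}-(\Lambda+x)^{-1}\big]\Pi(dx)\le\operatorname{var}(\Lambda)\,\mathrm E\Lambda^{-2}.\qquad∎$$

**Proposition 4.** *We have $\mathrm EL\ge N^{-C}e^{B_\Delta(\theta)}$.*

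*Proof.* First remove the part $Y'$ of $Y$ belonging to clusters started before $-R$. Let $U=\sum_{k\ge1}h^{*k}$. Subadditivity gives $\int t^\kappa U\le\sum_kk\nu^{k-1}\int t^\kappa h<\infty$. The quantity $\mathrm EY'(H)$ is at most the expected number of events of these clusters in $(0,T]$. Hence

$$\mathrm EY'(H)\le\mu T\int_R^\infty U\le CTR^{-\kappa}\le1.$$

Since $L(Y)\ge L(Y\setminus Y')e^{-Y'(H)}$, independence gives $\mathrm EL\ge e^{-1}\mathrm E_RL$. Here $\mathrm P_R$ is the law on $(-R,0]$ of the process started empty at $-R$.

We compare $\mathrm P_R$ with a process that has mark-weighted mean intensity $m$ and is Poisson on $(-D,0]$. Put

$$\lambda(t)=\mu+Y(h(t-\cdot)),\qquad\bar\lambda(t)=\mu+\int h(t-s)m(s)\,ds.$$

By (8), $|\bar\lambda-\ell|\le N^C\Delta$. Let $\chi=\lambda/\bar\lambda$ on $(-R,-D]$ and $\chi=1$ on $(-D,0]$. Let $\tilde{\mathrm P}$ be the law with conditional intensity $e^{u(t)z}\ell(t)\chi(t)$ with respect to $dt\,Q(dz)$, started empty at $-R$.

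The function $\tilde{\mathrm E}\lambda$ satisfies a linear Volterra equation with bounded kernel, and $\bar\lambda$ solves the same equation. Thus $\tilde{\mathrm E}\lambda=\bar\lambda$ and $\tilde{\mathrm E}Y(g)=\int gm$.

By the likelihood formula, the relative entropy of $\tilde{\mathrm P}$ with respect to $\mathrm P_R$ is

$$\int_{-R}^0\Big[mu+M(u)\ell\log\frac{\ell}{\bar\lambda}-M(u)\ell+\bar\lambda\Big]+E_1=\langle m,u\rangle-\langle M(u)-1,\ell\rangle+E_1+O(1),$$

where

$$E_1=\int_{-D}^0M(u)\,\ell\;\tilde{\mathrm E}\log(\bar\lambda/\lambda).$$

By (10), we also have

$$\tilde{\mathrm E}\log L=-\langle m,H\rangle-\sum_i\log\theta_i-E_2+O(1),\qquad E_2=\sum_i\tilde{\mathrm E}\log\frac{\tilde{\mathrm E}\Lambda_i}{\Lambda_i}.$$

By Jensen's inequality, $\log\mathrm E_RL$ is at least $\tilde{\mathrm E}\log L$ minus the relative entropy. With (11), this becomes

$$\log\mathrm E_RL\ge B_\Delta(\theta)-E_1-E_2-C.\tag{13}$$

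To estimate the errors, we show that every bounded $g\ge0$ satisfies

$$\widetilde{\operatorname{var}}\,Y(g)\le C\|g\|_\infty\,\tilde{\mathrm E}Y(g).\tag{14}$$

Put $\beta=\mathbf 1_{(-R,-D]}\,m/\bar\lambda$. Lemma 7 gives $\nu\beta\le\rho':=(1+\rho)/2$. The definition of $\bar\lambda$ then gives $\bar\lambda\le\mu/(1-\rho')$ on $(-R,-D]$, that is, $\bar\lambda-\mu\le\rho'\bar\lambda$ there.

Consequently, the operator $\mathcal Ag(s)=\int h(t-s)\beta(t)g(t)\,dt$ satisfies

$$\|\mathcal Ag\|_\infty\le\rho'\|g\|_\infty,\qquad\int m\,\mathcal Ag=\int\beta g(\bar\lambda-\mu)\le\rho'\int mg.$$

Let $G=\sum_{k\ge0}\mathcal A^kg$. The compensator of $Y(G)$ at time 0 is $Y(\mathcal AG)$ plus a constant. Hence $Y(g)=Y(G)-Y(\mathcal AG)$ is a compensated sum plus a constant. By the martingale isometry, its variance is at most

$$z_+\int G^2m\le z_+(1-\rho')^{-2}\|g\|_\infty\int gm.$$

This proves (14).

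The intensity under $\tilde{\mathrm P}$ is affine in the past, with nonnegative coefficients. So $Y$ is a finite Poisson cluster process, and Lemma 8 applies to $\Lambda_i$ and $\lambda(t)$.

For $\Lambda_i$, (14) gives $\omega\le Ch(t_i)$. The first bound of Lemma 8, with Lemma 6, yields

$$E_2\le C\sum_ih(t_i)/b_i\le C\log N.$$

For $\lambda(t)$, we have $b=\mu$ and $\omega\le C$. The second bound, with Lemma 7, yields

$$E_1\le C\int_{-D}^0M(u)\,\ell/\bar\lambda\le C\log N.$$

Substitution in (13) completes the proof. ∎

*Proof of Theorem 2.* Run Algorithm 1 with the tilt of Proposition 3. By Propositions 2–4, the output is exact and the expected number of trials is at most $N^C$.

Step 1 has expected cost $N^C$ by Lemma 4. In step 2, each event causes a restart with probability at least $\epsilon/C$, so on average at most $C/\epsilon$ events are added. Their marks and offspring can be generated by rejection and thinning at expected cost $N^C$ each, since $|\tilde u|\le C\log N$. Step 3 has polynomial expected cost as well.

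Wald's identity bounds the total expected cost of the trials by $N^C$. Step 4 grows subcritical families from an expected number $N^C$ of events. Finally, $N^C\le(n+T+\tau+2)^{C'}$ for a suitable constant $C'$. ∎

## 7. Extensions and open problems

Theorem 1 concerns worst-case data, and its kernels have very narrow peaks. We do not know whether conditional simulation can be hard for a Lipschitz kernel, or for data drawn from the model itself.

The degree of the polynomial in Theorem 2 depends on the model. We have neither optimized it nor tested the algorithm numerically. Proposition 2 holds for every admissible tilt, so an implementation may use a coarser grid without losing exactness, provided that admissibility is retained. It is open whether the degree can be made independent of the model.

Our proof needs the marks to be bounded and to act as factors on a common kernel. It therefore leaves open the ETAS model with untruncated magnitudes, and models such as the birth–death process of [13], in which the mark changes the shape of the fertility rate.
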